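\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Pro}{Proposition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\IN}{\mathcal{I}_N}
\newcommand{\PN}{\mathcal{P}_N}
\newcommand{\cqfd}{\hfill$\Box$}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\argmax}{argmax}

\title{\bf Splitting orders across dark pools:\\ a short pathwise proof of convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trader who shares an order among several dark pools has to learn the best proportions from past executions. Laruelle, Lehalle and Pag\`es designed a stochastic Lagrangian algorithm for this task and proved its $a.s.$ convergence when the inputs are merely averaging at a polynomial rate. We give a one-page proof of their theorem, under weaker assumptions. It follows the gap between the most over-allocated pool and the most under-allocated one, and obtains boundedness and convergence together from one scalar inequality. It uses no martingale, no differential equation and no result of stochastic approximation theory. A variant covers non-unique and boundary optima, and with them the whole of their $a.s.$ convergence theorem for i.i.d.\ inputs.
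\end{abstract}

\noindent{\em AMS classification:} 62L20, secondary: 91B32, 62P05.

\section{Introduction}

A security can nowadays be traded on many competing venues. Some of them, the dark pools, offer a better price than the primary market but do not display how much they can deliver. A trader sending a proportion $r_i$ of a volume $V$ to pool $i$ only sees the executed quantity $\min(r_iV,D_i)$, where $D_i$ is the hidden liquidity of the pool. The proportions must therefore be learnt on line.

Laruelle, Lehalle and Pag\`es~\cite{LLP} proposed a recursive procedure which moves volume toward the pools that filled their last request. Their main result \cite[Theorem~5.1]{LLP} is that it converges $a.s.$ to the optimal allocation in an {\em averaging} setting, called $(ERG)$, where the inputs need not be independent, Markovian or stationary. Their proof has two stages. An extension of the Robbins--Siegmund Lemma, quoted in their appendix, shows that the Euclidean distance to the optimum converges. A support assumption on the inputs and a compactness argument then show that its limit is zero. The first stage is proved by Laruelle and Pag\`es in \cite[Theorem~2.1]{LP}. It requires an expansion of a Lyapunov function, a renormalization by a random product, an Abel transform whose weights depend on the iterates, $L^1$ estimates of the resulting series, and the supermartingale convergence theorem. We know of no other proof. The $ODE$ method (see~\cite{KC,KY}) would call for a separate proof of boundedness and for an averaging argument suited to a discontinuous update.

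Our proof rests on two observations. First, the term which couples the pools cancels in the difference of two coordinates. Second, if pool $i$ receives too much and pool $j$ too little, the increment of that difference is bounded by a quantity which has a negative mean and {\em does not depend on the state of the algorithm}. So only finitely many fixed functions of the inputs have to be averaged. Since the allocation errors add up to zero, the pair with the largest gap is of this kind unless all the errors are already small.

The tools are classical. The maximum minus the minimum is the usual Lyapunov function of consensus dynamics (see~\cite{MOR,HT}). Absorbing the noise by adding the tail of a convergent series is the simplest form of the perturbation method of~\cite{KC,KY}, and summation by parts is already the way the averaging rate is used in~\cite{LP}. The scalar inequality we end with is of the type used by Derman and Sacks~\cite{DS} in their proof of Dvoretzky's theorem. The monotonicity of the update is also exploited in~\cite{LLP}. Our contribution is the reduction to pairs of pools, which makes these tools sufficient. The Central Limit Theorem and the reinforcement procedure of~\cite{LLP} are separate matters, not discussed here.

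\medskip
Section~\ref{Model} recalls the model and the algorithm. Section~\ref{Erg} states and proves the main theorem. The remaining sections are complements, which that proof does not use: Section~\ref{Iid} treats i.i.d.\ inputs and general sets of optimal allocations, and Section~\ref{Rem} shows that no averaging rate is needed for steps proportional to $1/n$.

\bigskip
\noindent{\sc Notations:} $\bullet$ $N\ge2$, $\IN:=\{1,\ldots,N\}$, $\PN:=\{r\in\R_+^N\,|\,\sum_ir_i=1\}$, and $int(\PN)$ is the set of points of $\PN$ with positive coordinates.

\noindent$\bullet$ $(e_i)_{i\in\IN}$ is the canonical basis of $\R^N$, and $t^-:=\max(-t,0)$.

\noindent$\bullet$ The {\em span} of $x\in\R^N$ is $\spn(x):=\max_ix_i-\min_ix_i$. If $\sum_ix_i=0$, then $0\le(N-1)\max_ix_i+\min_ix_i$, and likewise for $-x$, so that
\begin{equation}\label{span}
\max_ix_i\ge\frac{\spn(x)}N,\qquad \min_ix_i\le-\frac{\spn(x)}N,\qquad \max_i|x_i|\le\spn(x).
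\end{equation}

\section{The model and the stochastic Lagrangian algorithm}\label{Model}

\subsection{The static allocation problem}

Let $(V,D_1,\ldots,D_N)$ be an $\R_+^{N+1}$-valued random vector with distribution $\nu$, such that $V>0$ $a.s.$, $\E V<+\infty$ and $\P(D_i>0)>0$ for every $i$. Pool $i$ grants a rebate $\rho_i>0$. Its {\em mean execution function} $\varphi_i$, which is concave, and the right derivative of $\varphi_i$ are
\[
\varphi_i(u):=\rho_i\,\E\min(uV,D_i),\qquad \varphi_i'(u)=\rho_i\,\E\big(V\one_{\{uV<D_i\}}\big),\qquad u\ge0.
\]
The goal is to maximize $\Phi(r):=\sum_i\varphi_i(r_i)$ over $\PN$.

\subsection{The recursive procedure}

The inputs are $\R_+^{N+1}$-valued random vectors $(V^n,D_1^n,\ldots,D_N^n)$, $n\ge1$, and the steps $\g_n\ge0$ are deterministic. Starting from $r^0\in\PN$, the algorithm of \cite[Section~3.3]{LLP}, including its mean-reverting terms outside the simplex, reads
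\begin{equation}\label{algo}
r_i^n=r_i^{n-1}+\g_n\Big(g_i^n(r_i^{n-1})-\frac1N\sum_{j=1}^Ng_j^n(r_j^{n-1})\Big),\qquad i\in\IN,
\end{equation}
where
\[
g_i^n(t):=\rho_iV^n\times
\begin{cases}
(1-t)\,\one_{\{D_i^n>0\}}&\text{if }t<0,\\
\one_{\{tV^n\le D_i^n\}}&\text{if }0\le t\le1,\\
t^{-1}\,\one_{\{V^n\le D_i^n\}}&\text{if }t>1.
\end{cases}
\]
The iterates may leave $\PN$, but they always satisfy $\sum_ir_i^n=1$. Set $\bar\rho:=\max_i\rho_i$. Since $g_i^n(t)\le\bar\rho V^n(1+t^-)$, it follows from~\eqref{span} that, for every $z\in\PN$,
\begin{equation}\label{growth}
0\le g_i^n(r_i^{n-1})\le\bar\rho\,V^n\big(1+\spn(r^{n-1}-z)\big).
\end{equation}
We will compare $g_i^n$ with the sample version of $\varphi_i'(u)$, namely
\[
f_i^n(u):=\rho_iV^n\one_{\{uV^n<D_i^n\}},\qquad u\in[0,1).
\]

\begin{Lem}\label{comp}
Let $u\in[0,1)$. Then $g_i^n(t)\le f_i^n(u)$ for every $t>u$, and $g_i^n(t)\ge f_i^n(u)$ for every $t<u$.
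\end{Lem}

\noindent{\bf Proof.} If $t>u$ and $g_i^n(t)\neq0$, then $D_i^n\ge\min(t,1)V^n>uV^n$, so $f_i^n(u)=\rho_iV^n\ge g_i^n(t)$. If $t<u$ and $f_i^n(u)\ne0$, then $D_i^n>\max(t,0)V^n$, so $g_i^n(t)\ge\rho_iV^n=f_i^n(u)$.\cqfd

\section{The $(ERG)$ setting: $a.s.$ convergence}\label{Erg}

As in \cite[Section~5]{LLP}, we assume in this section that
\begin{equation}\label{unique}
\argmax_{\PN}\Phi=\{r^*\}\subset int(\PN),
\end{equation}
and that there is an $\alpha\in(0,1]$ such that, for every $i\in\IN$ and every $u\in(0,1)$,
\begin{equation}\label{rate}
\frac1n\sum_{k=1}^nf_i^k(u)-\varphi_i'(u)=O(n^{-\alpha})\quad a.s.
\end{equation}
The null set and the (random) implied constant may depend on $u$.

\begin{Thm}\label{main}
Assume~\eqref{unique}, \eqref{rate} and $\sup_n\E(V^n)^2<+\infty$. If
\begin{equation}\label{steps}
\sum_{n\ge1}\g_n=+\infty,\qquad\g_n=o(n^{\alpha-1}),\qquad\sum_{n\ge1}\Big(\g_n^2+n^{1-\alpha}|\g_n-\g_{n+1}|\Big)<+\infty,
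\end{equation}
then $r^n\to r^*$ $a.s.$
\end{Thm}

\noindent{\sc Technical comment.} This contains \cite[Theorem~5.1]{LLP}: take for $\alpha$ the smallest of the exponents $\alpha_i$ used there. That theorem asks for $\sum_nn^{1-\alpha}\g_n^2<+\infty$ where we ask for $\sum_n\g_n^2<+\infty$. We also dispense with the rate in $L^2(\P)$, the weak convergence of the empirical measures, and the continuity and support assumptions on the distribution of the ratios $D_i/V$. The steps need not be monotone.

\bigskip
\noindent{\bf Proof.} Set $x^n:=r^n-r^*$, so that $\sum_ix_i^n=0$. Fix $\eta>0$ such that all the numbers $r_i^*\pm\eta$ lie in $(0,1)$. We will show that $\limsup_n\spn(x^n)\le3N\eta$ $a.s.$ By~\eqref{span}, the theorem follows on letting $\eta\to0$ along a sequence.

\medskip
\noindent{\sc Step 1 (The inputs).} For $i\ne j$, set
\[
\xi_{ij}^n:=f_i^n(r_i^*+\eta)-f_j^n(r_j^*-\eta),\qquad c_{ij}:=\varphi_j'(r_j^*-\eta)-\varphi_i'(r_i^*+\eta).
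\]
By concavity and~\eqref{unique}, $\eta\,c_{ij}\ge\Phi(r^*)-\Phi(r^*+\eta e_i-\eta e_j)>0$. Hence $c:=\min_{i\ne j}c_{ij}>0$.

By~\eqref{rate}, $S_n:=\sum_{k=1}^n(\xi_{ij}^k+c_{ij})=O(n^{1-\alpha})$ $a.s.$ So, by~\eqref{steps},
\[
\sum_{k=1}^n\g_k(\xi_{ij}^k+c_{ij})=\g_nS_n+\sum_{k=1}^{n-1}(\g_k-\g_{k+1})S_k
\]
converges $a.s.$ Let $T_{ij}^n:=\sum_{k>n}\g_k(\xi_{ij}^k+c_{ij})$ be the tail of this series. Moreover, $\g_nV^n\to0$ $a.s.$ because $\E\sum_n(\g_nV^n)^2<+\infty$. Thus
\[
\e_n:=\bar\rho\,\g_nV^n+\max_{i\ne j}|T_{ij}^n|\longrightarrow0\quad a.s.
\]
We fix an outcome for which this holds. The rest of the proof is deterministic.

\medskip
\noindent{\sc Step 2 (The largest gap).} Set
\[
w_{ij}^n:=x_i^n-x_j^n+T_{ij}^n,\qquad W_n:=\max_{i\ne j}w_{ij}^n.
\]
By~\eqref{algo}, the increment of $x_i-x_j$ at time $n$ is $\g_n\big(g_i^n(r_i^{n-1})-g_j^n(r_j^{n-1})\big)$, while that of $T_{ij}$ is $-\g_n(\xi_{ij}^n+c_{ij})$. So Lemma~\ref{comp} gives
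\begin{equation}\label{drift}
x_i^{n-1}>\eta\ \text{ and }\ x_j^{n-1}<-\eta\quad\Longrightarrow\quad w_{ij}^n\le w_{ij}^{n-1}-c\,\g_n.
\end{equation}
Let $n$ be so large that $\e_n(1+2N\eta)\le\eta/2$, and write $s:=\spn(x^{n-1})$. By~\eqref{growth}, for all $i\neq j$,
\begin{equation}\label{close}
\big|w_{ij}^n-(x_i^{n-1}-x_j^{n-1})\big|\le\e_n(1+s)\le\max\Big(\frac\eta2,\frac s{4N}\Big).
\end{equation}
If $s\le2N\eta$, this yields $W_n\le3N\eta$. If $s>2N\eta$, it yields $W_n\ge s-\frac s{4N}$, and then, for a pair $(i,j)$ such that $W_n=w_{ij}^n$,
\[
x_i^{n-1}-x_j^{n-1}\ge s-\frac s{2N}.
\]
So $x_i^{n-1}$ is within $\frac s{2N}$ of the largest coordinate of $x^{n-1}$, and $x_j^{n-1}$ is within $\frac s{2N}$ of the smallest. By~\eqref{span}, $x_i^{n-1}\ge\frac s{2N}>\eta$ and $x_j^{n-1}\le-\frac s{2N}<-\eta$, so that~\eqref{drift} applies. In both cases,
\begin{equation}\label{key}
W_n\le\max\big(3N\eta,\;W_{n-1}-c\,\g_n\big)\qquad\text{for all large }n.
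\end{equation}
As $\sum_n\g_n=+\infty$, this forces $W_n$ to enter $(-\infty,3N\eta]$ and to stay there. Finally, $\spn(x^n)\le W_n+\e_n$, whence $\limsup_n\spn(x^n)\le3N\eta$.\cqfd

\section{The $(IID)$ setting and general optimal sets}\label{Iid}

For i.i.d.\ inputs, \cite[Theorem~4.1]{LLP} derives $a.s.$ convergence from a Robbins--Monro theorem without assuming~\eqref{unique}. It assumes instead that
\begin{equation}\label{C}
\text{no ratio $D_i/V$ has an atom in $(0,+\infty)$}\qquad\text{and}\qquad\min_i\varphi_i'(0)\ge\max_i\varphi_i'\Big(\frac1{N-1}\Big).
\end{equation}
The pathwise method recovers this result and extends it to averaging inputs. Set $f_i^n(1):=\rho_iV^n\one_{\{V^n\le D_i^n\}}$. With this convention, Lemma~\ref{comp} also holds for $u=1$, by inspection of $g_i^n$. Under~\eqref{C}, each $\varphi_i$ is differentiable, and $\varphi_i'(1)=\rho_i\E(V\one_{\{V\le D_i\}})$.

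\begin{Thm}\label{general}
Assume~\eqref{C} and one of the following.

\smallskip
\noindent$(a)$ The inputs are i.i.d.\ with distribution $\nu$, $\E V^2<+\infty$, $\sum_n\g_n=+\infty$ and $\sum_n\g_n^2<+\infty$.

\smallskip
\noindent$(b)$ The rate~\eqref{rate} holds for every $u\in[0,1]$, $\sup_n\E(V^n)^2<+\infty$, and the steps satisfy~\eqref{steps}.

\smallskip
\noindent Then $r^n$ converges $a.s.$ to a random variable with values in $\argmax_{\PN}\Phi$.
\end{Thm}

\noindent{\bf Proof.} {\sc Step 1 (A reference point).} Fix $z\in\argmax_{\PN}\Phi$ and set $\lambda:=\max_i\varphi_i'(z_i)$. We check, as in \cite[Proposition~3.1]{LLP}, that $\varphi_i'(z_i)=\lambda$ for every $i$. If $z_i>0$, this holds because moving mass away from pool $i$ cannot increase $\Phi$. If $z_i=0$, then $z_j\ge\frac1{N-1}$ for some $j$, and~\eqref{C} gives $\varphi_i'(0)\ge\varphi_j'(z_j)=\lambda$.

For every $i\in\IN$ and $u\in[0,1]$, the series
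\begin{equation}\label{series}
\sum_n\g_n\big(f_i^n(u)-\varphi_i'(u)\big)
\end{equation}
converges $a.s.$ In case $(a)$, its terms are independent and centered, with summable variances. In case $(b)$, we sum by parts as above. In both cases $\g_nV^n\to0$ $a.s.$ We fix an outcome for which $\g_nV^n\to0$ and, for every $i$, \eqref{series} converges at $u=z_i$ and at every rational $u\in[0,1]$.

\medskip
\noindent{\sc Step 2 (The algorithm converges).} Set $x^n:=r^n-z$,
\[
y_i^n:=x_i^0+\sum_{k\le n}\g_k\big(g_i^k(r_i^{k-1})-\lambda\big)+\sum_{k>n}\g_k\big(f_i^k(z_i)-\lambda\big),\qquad\bar y^n:=\frac1N\sum_iy_i^n.
\]
Then $y_i^n-y_i^{n-1}=\g_n\big(g_i^n(r_i^{n-1})-f_i^n(z_i)\big)$, so that, by Lemma~\ref{comp},
\begin{equation}\label{sign}
x_i^{n-1}\,(y_i^n-y_i^{n-1})\le0.
\end{equation}
By~\eqref{algo}, $x_i^n=y_i^n-\bar y^n+o(1)$. By~\eqref{growth}, $x_i^n-x_i^{n-1}=o\big(1+\spn(x^{n-1})\big)$. Hence $1+\spn(x^{n-1})\sim1+\spn(y^n)$ and
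\begin{equation}\label{approx}
x_i^{n-1}=y_i^n-\bar y^n+o\big(1+\spn(y^n)\big).
\end{equation}

If $x^n\to0$, the theorem holds for this outcome. Otherwise, there is an $\e>0$ such that $\spn(y^n)\ge\e$ for infinitely many $n$. For any large enough such $n$, \eqref{span} and~\eqref{approx} show that $x_i^{n-1}>0$ if $y_i^n$ is a largest coordinate of $y^n$, and that $x_i^{n-1}<0$ if it is a smallest one. So, by~\eqref{sign},
\[
\max_iy_i^{n-1}\ge\max_iy_i^n,\qquad\min_iy_i^{n-1}\le\min_iy_i^n,\qquad\spn(y^{n-1})\ge\e.
\]
By backward induction, these inequalities hold for all large $n$. In particular, $(y^n)$ is bounded and the error term in~\eqref{approx} is $o(1)$.

Let $a:=\liminf_n\bar y^n$ and $b:=\limsup_n\bar y^n$. Suppose that $\limsup_ny_i^n>b'>b$. For large $n$, the inequality $y_i^n>b'$ implies $x_i^{n-1}>0$, hence $y_i^{n-1}\ge y_i^n>b'$. By backward induction again, $(y_i^n)$ is eventually non-increasing, so it converges. Symmetrically, it converges if $\liminf_ny_i^n<a$. Thus every coordinate either converges or has all its limit points in $[a,b]$. At least one converges, since $\limsup_n\max_iy_i^n\ge b+\e/N$. Averaging over $i$ gives $b-a\le\frac{N-1}N(b-a)$. Therefore $a=b$, every coordinate of $y^n$ converges, and $r^n$ has a limit $r^\infty\ne z$.

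\medskip
\noindent{\sc Step 3 (The limit is optimal).} Let $u,v$ be among the levels retained in Step~1 for pools $i,j$ respectively, and let $\kappa\ge1$. If $g_i^n(r_i^{n-1})\le f_i^n(u)$ and $g_j^n(r_j^{n-1})\ge\kappa f_j^n(v)$ for all large $n$, then
\begin{equation}\label{limit}
\varphi_i'(u)\ge\kappa\,\varphi_j'(v).
\end{equation}
Otherwise, the convergence of~\eqref{series} and $\sum_n\g_n=+\infty$ would give $r_i^n-r_j^n\to-\infty$.

Take any $i,j$ such that $r_i^\infty>z_i$ and $r_j^\infty<z_j$; indices of both kinds exist. Note that $g_j^n(t)=(1-t)f_j^n(0)$ for $t<0$. If $r_j^\infty<0$, then~\eqref{limit} with $u=z_i$, $v=0$ and $1<\kappa<1-r_j^\infty$ gives $\lambda\ge\kappa\varphi_j'(0)>\varphi_j'(0)\ge\lambda$, which is absurd. So $r^\infty\in\PN$. Now~\eqref{limit} with $\kappa=1$ and rationals $u\in(z_i,r_i^\infty)$, $v\in(r_j^\infty,z_j)$ gives $\lambda\ge\varphi_i'(u)\ge\varphi_j'(v)\ge\lambda$. Hence every $\varphi_k$ has slope $\lambda$ between $z_k$ and $r_k^\infty$, and $\Phi(r^\infty)-\Phi(z)=\lambda\sum_k(r_k^\infty-z_k)=0$.\cqfd

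\section{A final remark: averaging without a rate}\label{Rem}

The numerical tests of~\cite{LLP} use steps proportional to $1/n$. For such steps, the proof of Theorem~\ref{main} needs no rate. It suffices to replace the tail of the series by a supremum of partial sums, a device familiar from queueing theory~\cite{LOY}.

\begin{Pro}
Assume~\eqref{unique} and let $\g_n=\kappa/n$ with $\kappa>0$. Suppose that $V^n/n\to0$ $a.s.$ and that $\frac1n\sum_{k\le n}f_i^k(u)\to\varphi_i'(u)$ $a.s.$ for every $i\in\IN$ and $u\in(0,1)$. Then $r^n\to r^*$ $a.s.$
\end{Pro}

\noindent{\bf Proof.} With the notations of the proof of Theorem~\ref{main}, fix $i\ne j$. We now have $\delta_n:=\sup_{k\ge n}|S_k|/k\to0$ $a.s.$ For $m>n$,
\[
\sum_{k=n+1}^m\frac{\xi_{ij}^k+c_{ij}}k=\frac{S_m}m-\frac{S_n}{n+1}+\sum_{k=n+1}^{m-1}\frac{S_k}{k(k+1)}\le\delta_n\Big(2+\sum_{k=n+1}^m\frac1k\Big).
\]
Redefine $T_{ij}^n:=\sup_{m\ge n}\sum_{k=n+1}^m\g_k(\xi_{ij}^k+c_{ij}/2)$. Then $0\le T_{ij}^n\le2\kappa\delta_n$ as soon as $\delta_n\le c/2$, so that $\e_n\to0$ $a.s.$ Moreover, $T_{ij}^n-T_{ij}^{n-1}\le-\g_n(\xi_{ij}^n+c_{ij}/2)$. Step~2 of that proof therefore applies with $c/2$ in place of $c$.\cqfd

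\bigskip
\noindent{\sc Application to stationary data.} By Birkhoff's ergodic theorem, the two assumptions on the inputs hold for every stationary ergodic sequence with marginal distribution $\nu$, since $\E V<+\infty$. No mixing condition and no second moment are required.

\end{document}
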